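# The Price of a Single Loop in Minimax Optimization with and without Strong Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop algorithms are the preferred tool for nonconvex minimax optimization, and Yang et al. (2022) asked whether they can always be as fast as multi-loop ones. We answer negatively for first-order methods with constant coefficients and arbitrary finite memory, under the convention that guarantees tolerate small perturbations of the initial memory. For finding an $\epsilon$-stationary point of the primal function, single-loop methods with no built-in clock have optimal complexity (i) $\Theta(\kappa^{3/2}\epsilon^{-2})$ under the Polyak-Łojasiewicz (PL) condition and (ii) $\Theta(\kappa\epsilon^{-2})$ under strong concavity. Up to logarithms, both exceed the multi-loop complexity by the factor $\sqrt\kappa$. The upper bounds improve on the known single-loop rate $O(\kappa^2\epsilon^{-2})$. We also show that, when the primal function is strongly convex, no single-loop method achieves Nesterov acceleration: inner loops of logarithmic length are necessary and sufficient.

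## 1 Introduction

We consider the smooth minimax problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),\qquad \Phi(x)\triangleq\max_y f(x,y),$$
where $f$ is nonconvex in $x$. In $y$, it either satisfies the PL condition (NC-PL) or is strongly concave (NC-SC), with condition number $\kappa$. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Gradient descent ascent (GDA) and its alternating version (AGDA) need $O(\kappa^2\epsilon^{-2})$ gradients. Yang et al. (2022) proved that Smoothed-AGDA, also a single-loop method, makes $\|\nabla f\|$ small with $O(\kappa\epsilon^{-2})$ gradients. To make $\|\nabla\Phi\|$ small at that cost, they stop the method and run a second algorithm on a proximal subproblem. They left two questions open. *Can Smoothed-AGDA output a stationary point of $\Phi$ directly? Can single-loop algorithms always match multi-loop algorithms?*

Oracle lower bounds do not distinguish the two kinds of algorithm, and a lower bound for one particular method leaves room for a better one. A negative answer requires a lower bound for the whole single-loop class.

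**Table 1.** Gradient calls needed for $\|\nabla\Phi\|\le\epsilon$, in units of $l\Delta\epsilon^{-2}$, for small $\epsilon$. Here $l$ is the smoothness parameter and $\Delta$ is the initial primal gap.

| Algorithms | NC-PL | NC-SC | Loops |
|---|---|---|---|
| GDA, AGDA (Lin et al., 2020a; Yang et al., 2022) | $O(\kappa^2)$ | $O(\kappa^2)$ | 1 |
| Smoothed-AGDA, then conversion (Yang et al., 2022) | $O(\kappa)$ | $O(\kappa)$ | two phases |
| Catalyst (Yang et al., 2022; Zhang et al., 2021) | $\tilde O(\kappa)$ | $\tilde O(\sqrt\kappa)$ | 2 or 3 |
| Lower bounds (Pan and Li, 2026; Zhang et al., 2021) | $\Omega(\kappa)$ | $\Omega(\sqrt\kappa)$ | any |
| **Lower bound (Theorem 1)** | $\Omega(\kappa^{3/2})$ | $\Omega(\kappa)$ | 1 |
| **Algorithms 1 and 2 (Theorem 2)** | $O(\kappa^{3/2})$ | $O(\kappa)$ | 1 |

### 1.1 Contributions

We model an algorithm as the repetition of one fixed linear iteration that makes $q$ gradient calls. Single-loop means $q=O(1)$. All gradients are exact.

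**Nonconvex primal function.** We prove the lower bounds of Table 1 for every such method that has no built-in clock (Definition 2). They continue to hold for $q$ up to $c\kappa$ in the NC-PL setting and up to $c\sqrt\kappa$ in the NC-SC setting. Both are attained. For NC-PL, it suffices to slow down the proximal center of Smoothed-AGDA. For NC-SC, we give an accelerated variant with $q=5$.

**Strongly convex primal function.** Suppose $\kappa=O(1)$ and $\Phi$ is strongly convex with condition number $\kappa_\Phi$. We prove that no method with $q$ calls per iteration has a contraction factor below $1-C^q/\kappa_\Phi$. With $q=O(\log\kappa_\Phi)$, the factor $1-c/\sqrt{\kappa_\Phi}$ is achievable.

### 1.2 Related Work

**Single-loop algorithms.** Smoothed GDA and its potential function are due to Zhang et al. (2020). Zhang, Xu and So (2026) obtain the optimal $O(\sqrt\kappa\epsilon^{-2})$ complexity for NC-SC problems with a single loop. Their criteria are stationarity of $f$ and of the Moreau envelope of $\Phi$. Theorem 1 shows that, in our model, this rate cannot extend to $\nabla\Phi$. To our knowledge, $O(\kappa^2\epsilon^{-2})$ was the best bound on $\|\nabla\Phi\|$ for a single loop without a second phase.

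**Lower bounds for minimax optimization.** Zhang et al. (2021) and Li et al. (2021) prove $\Omega(\sqrt\kappa\epsilon^{-2})$ for NC-SC, which Lin et al. (2020b) match up to logarithms. Pan and Li (2026) prove $\Omega(\kappa\epsilon^{-2})$ for NC-PL. As in these works, we place zero-chains (Carmon et al., 2020) in the dual variable. Our concave chain is a smoothed maximum in the style of Guzmán and Nemirovski (2015). The closest negative result is by Ha (2026), who proves that the $\kappa^2$ rate is tight for GDA and AGDA on NC-PL problems. Ji et al. (2022) study the effect of loops on two specific bilevel algorithms.

**Stationary methods.** Our model follows Arjevani et al. (2016) and Lessard et al. (2016). Goujaud et al. (2023) rule out acceleration of the heavy-ball method by constructing cycles, and our travelling waves play a similar role. The complex-analytic step in Theorem 3 is related to the gain-margin argument of Ugrinovskii et al. (2023). Devolder et al. (2014) analyze the sensitivity of acceleration to inexact gradients.

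## 2 Preliminaries

**Notations.** Norms are Euclidean. The letters $c,C$ denote positive universal constants. The letter $K$ denotes a constant that may also depend on the method and on the smoothness and curvature parameters. All three may change from line to line.

**Assumption 1 (Lipschitz Smooth).** For $\star\in\{x,y\}$, we have $\|\nabla_\star f(x,y)-\nabla_\star f(x',y')\|\le l(\|x-x'\|+\|y-y'\|)$ everywhere.

**Assumption 2 (PL Condition in $y$).** The maximum defining $\Phi(x)$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)]$ for all $x,y$.

An NC-PL problem satisfies both assumptions and has $\Phi^*\triangleq\inf\Phi>-\infty$. It is NC-SC if, in addition, $f(x,\cdot)$ is $\mu$-strongly concave. Let $\kappa=l/\mu\ge1$. To treat the two settings together, put
$$\lambda=\kappa\quad\text{(NC-PL)},\qquad \lambda=\sqrt\kappa\quad\text{(NC-SC)}.$$

**Definition 1 ($q$-call Method).** The method stores primal registers $\xi_t\in(\mathbb R^{d_1})^m$ and dual registers $\eta_t\in(\mathbb R^{d_2})^{m'}$. For $i=1,\dots,q$, iteration $t$ computes
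$$x_{t,i}=H_i\xi_t+\sum_{j<i}L_{ij}g_{t,j},\qquad y_{t,i}=H'_i\eta_t+\sum_{j<i}L'_{ij}g'_{t,j},\qquad (g_{t,i},g'_{t,i})=\nabla f(x_{t,i},y_{t,i}),$$
and then sets
$$\xi_{t+1}=A\xi_t+Bg_t,\qquad \eta_{t+1}=A'\eta_t+B'g'_t .$$
The real coefficient matrices and their sizes may depend arbitrarily on the smoothness and curvature parameters. The method is translation invariant: some $\pi\in\mathbb R^m$ satisfies $A\pi=\pi$ and $H_i\pi=1$ for all $i$, and likewise for the dual matrices.

The *candidate outputs* are the convex combinations of past query points $x_{t,i}$ and past registers $\xi_t^j$ with $\pi_j=1$. They include the last, best, random and averaged iterates.

**Definition 2 (Clock-free).** The method is *clock-free* if, for every integer $P\ge1$, the only solutions $\xi\in\mathbb R^m$ of $A^P\xi=\xi$ are the multiples of $\pi$.

In words, when the gradients vanish, the only periodic behavior of the primal registers is to rest at a common point.

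**Remark 1.** With the usual constant parameters, GDA, AGDA, extragradient, optimistic GDA and their momentum variants are clock-free with $q\le2$. So is Smoothed-AGDA, whose matrix $A$ has eigenvalues $1$ and $(1-p\tau_1)(1-\beta)$ in the notation of Yang et al. (2022). A multi-loop method with inner loops of fixed length, such as Catalyst-AGDA, is a $q$-call method with large $q$. Some restriction like Definition 1 is unavoidable, because arbitrary time-varying or nonlinear updates can unroll any nested loops into one.

## 3 Lower Bound for Single-loop Methods

**Theorem 1.** *There is a universal $c>0$ with the following property. Fix $l$, $\mu$, one of the two settings, and a clock-free $q$-call method with $q\le c\lambda$. There is a constant $K$ such that, whenever $\epsilon^2\le l\Delta/K$, one can find*

- *an instance with $\Phi(0)-\Phi^*\le\Delta$ and $\|\nabla f(0,0)\|\le K\epsilon$, and*
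- *initial registers with $\|(\xi_0,\eta_0)\|\le K\epsilon/l$,*

*for which every candidate output available within*
$$c\,\lambda\sqrt\kappa\;\frac{l\Delta}{\epsilon^2}$$
*gradient calls has $\|\nabla\Phi\|>\epsilon$.*

The proof is in Appendix B. Before rescaling, one primal coordinate moves along a ramp of slope $\gamma$ that is divided into unit cells. Each cell activates a dual chain whose traversal takes about $\lambda$ calls. Behind the chain lies a component of $\nabla\Phi$ of size about $\sqrt\kappa$.

Brouwer's theorem provides a slope and a travelling wave that spends $\Theta(\lambda)$ calls in each cell but never finishes a chain. Each cell uses $|\gamma|$ of the primal gap, while $\|\nabla\Phi\|^2\gtrsim\gamma^2+\kappa\ge2|\gamma|\sqrt\kappa$. The unknown slope therefore cancels from the bound.

**Remark 2.** The coefficients are fixed before $\epsilon$. The initial registers differ from the standard start at the origin by $O(\epsilon)$. Theorem 1 thus applies to any guarantee that tolerates a vanishing perturbation of the registers. This includes Theorem 2 of Yang et al. (2022) and Theorem 2 below, which both allow arbitrary initial registers. We do not claim the bound for an exactly prescribed initial memory.

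**Remark 3.** In the NC-PL setting, the restriction on $q$ is sharp up to a logarithm. Catalyst-AGDA with inner loops of length $O(\kappa\log\kappa)$ is clock-free and has complexity $O(\kappa\log\kappa\cdot l\Delta\epsilon^{-2})$ (Yang et al., 2022, Appendix D).

## 4 Smoothed AGDA with a Slow Center

Both algorithms track the saddle point of $\hat f(x,y;z)\triangleq f(x,y)+l\|x-z\|^2$ while the center $z$ moves. Algorithm 1 uses the deterministic stepsizes of Yang et al. (2022), and only $\beta$ will differ. Algorithm 2 adds Nesterov acceleration in $y$ and averaging in $x$, a combination used in multi-loop form by Thekumparampil et al. (2019).

> **Algorithm 1: Smoothed-AGDA.** For $t=0,1,\dots$:
> 1. $x_{t+1}=x_t-\frac1{3l}\nabla_x\hat f(x_t,y_t;z_t)$
> 2. $y_{t+1}=y_t+\frac1{144l}\nabla_yf(x_{t+1},y_t)$
> 3. $z_{t+1}=z_t+\beta(x_{t+1}-z_t)$

> **Algorithm 2: Accelerated Smoothed-AGDA.** Let $\alpha=1/\sqrt{32\kappa}$. For $t=0,1,\dots$:
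> 1. $\tilde y_t=(y_t+\alpha v_t)/(1+\alpha)$
> 2. Obtain $x_{t+1}$ from $x_t$ by applying $x\mapsto z_t-\frac1{2l}\nabla_xf(x,\tilde y_t)$ four times
> 3. $g_t=\nabla_yf(x_{t+1},\tilde y_t)$ and $y_{t+1}=\tilde y_t+\frac1{8l}g_t$
> 4. $v_{t+1}=(1-\alpha)v_t+\alpha\tilde y_t+\frac{2\alpha}\mu g_t$
> 5. $\bar x_{t+1}=(1-\alpha)\bar x_t+\alpha x_{t+1}$ and $z_{t+1}=z_t+\beta(\bar x_{t+1}-z_t)$

These methods have $q=2$ and $q=5$. Both are clock-free, since $A$ has eigenvalues $\{1,(1-\beta)/3\}$ and $\{1,0,(1-\alpha)(1-\beta)\}$, respectively. Write $\hat x_t=x_t$ for Algorithm 1 and $\hat x_t=\bar x_t$ for Algorithm 2.

**Theorem 2.** *There are universal $c,C>0$ with the following property. Run Algorithm 1 on an NC-PL problem, or Algorithm 2 on an NC-SC problem, from arbitrary registers and with $\beta=c/(\lambda\sqrt\kappa)$. For $t_0=\lceil C\lambda\log\kappa\rceil$,*
$$\sum_{t\ge t_0}\|\nabla\Phi(\hat x_t)\|^2\le Cl\,(\lambda\sqrt\kappa\,\Delta+\lambda b_0).$$
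*Here $\Delta=\Phi(z_0)-\Phi^*$, and $b_0$ is the largest value of $\max\hat f(x,\cdot\,;z_0)-\min\hat f(\cdot,y;z_0)$ over the initial primal registers $x$ and dual registers $y$.*

The proof is in Appendix C. An iterate drawn uniformly from $\hat x_{t_0},\dots,\hat x_{t_0+T-1}$ has $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$ for $T=O(l(\lambda\sqrt\kappa\Delta+\lambda b_0)\epsilon^{-2})$. For starts as in Theorem 1, both $b_0$ and $|\Phi(z_0)-\Phi(0)|$ are at most $K\epsilon^2$. The two theorems therefore match.

**Corollary 1.** *For large $\kappa$ and $\epsilon\to0$, the optimal complexity of clock-free single-loop methods is $\Theta(\kappa^{3/2}l\Delta\epsilon^{-2})$ on NC-PL problems and $\Theta(\kappa l\Delta\epsilon^{-2})$ on NC-SC problems.*

**Remark 4.** With exact gradients, this settles the first question of the introduction. Smoothed-AGDA outputs a stationary point of $\Phi$ directly, but the best rate has the factor $\kappa^{3/2}$ instead of $\kappa$. With $\beta\asymp\kappa^{-3/2}$, it is optimal among all clock-free single-loop methods.

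## 5 Acceleration Requires an Inner Loop

The gap in Theorem 1 can be closed by switching once to a second algorithm. Our next separation concerns the asymptotic linear rate itself.

Fix a sufficiently large universal constant $\kappa_1$, and let $\kappa_\Phi\ge2$. Let $\mathcal F$ be the class of functions that satisfy Assumption 1, are $(l/\kappa_1)$-strongly concave in $y$, and have an $(l/\kappa_\Phi)$-strongly convex primal function. By translation invariance, we place the solution at $(0,0)$. A method *has rate* $r\in(0,1)$ if some $K$ satisfies
$$\|(\xi_t,\eta_t)\|\le K(1-r)^t\|(\xi_0,\eta_0)\|$$
for all $f\in\mathcal F$, all initial registers and all $t$.

**Theorem 3.** *(a) If a $q$-call method has rate $r$ on $\mathcal F$, then $r\le C^q/\kappa_\Phi$.*

*(b) Some method with $q=O(\log\kappa_\Phi)$ has rate $c/\sqrt{\kappa_\Phi}$.*

The proof is in Appendix D. Part (a) does not assume that the method is clock-free.

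**Remark 5.** Per digit of accuracy, single-loop methods need $\Omega(\kappa_\Phi)$ calls, while two loops need $O(\sqrt{\kappa_\Phi}\log\kappa_\Phi)$. Plain minimization has no such gap, because Nesterov's method is a $1$-call method.

## 6 Conclusion

For constant-coefficient methods without a clock, a single loop costs a factor $\sqrt\kappa$ in primal stationarity, both with and without strong concavity. When only the primal function is strongly convex, a single loop rules out acceleration. We leave open (a) the price of a single loop with stochastic gradients, (b) coefficients that depend on $\epsilon$ or vary slowly in time, and (c) lower bounds from an exactly prescribed initial memory.

# Appendix

## A Useful Lemmas

**Lemma A.1** (Karimi et al., 2016; Nouiehed et al., 2019). *Under Assumptions 1 and 2, the distance from $y$ to $\operatorname{Argmax}f(x,\cdot)$ is at most $\|\nabla_yf(x,y)\|/\mu$. The function $\Phi$ has a $2\kappa l$-Lipschitz gradient, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$. Consequently,*
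$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.$$

For the next lemma let $l=1$. Then $\hat f(\cdot,y;z)$ is $1$-strongly convex and $3$-smooth. Denote its minimizer by $x^*(y,z)$ and its minimum by $\Psi(y;z)$, and put $\operatorname{res}(x,y;z)=\hat f(x,y;z)-\Psi(y;z)$. The function $\hat\Phi(\cdot;z)=\max_y\hat f(\cdot,y;z)$ is also $1$-strongly convex. Denote its minimizer by $x^*(z)$ and its minimum by $\bar\Phi(z)$.

**Lemma A.2.**

*(a) $\nabla_y\Psi(y;z)=\nabla_yf(x^*(y,z),y)$, and this is $2$-Lipschitz in $y$.*

*(b) $\Psi(y;\cdot)$ and $\bar\Phi$ are $6$-smooth, $\nabla\bar\Phi(z)=2(z-x^*(z))$, and $\Phi^*\le\bar\Phi\le\Phi$.*

*(c) $\frac12\|x-x^*(y,z)\|^2\le\operatorname{res}(x,y;z)\le\frac12\|\nabla_x\hat f(x,y;z)\|^2$.*

*(d) $\frac12\|x^*(z)-x^*(y,z)\|^2\le\bar\Phi(z)-\Psi(y;z)\le\frac\kappa2\|\nabla_y\Psi(y;z)\|^2$.*

*Proof.* By strong convexity, $x^*(y,z)$ is $1$-Lipschitz in $y$, and both minimizers are $2$-Lipschitz in $z$. Danskin's theorem and the definition of $\bar\Phi$ give (a) and (b). Part (c) is strong convexity.

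The left inequality in (d) follows from (c) at $x=x^*(z)$, because $\hat f(x^*(z),y;z)\le\bar\Phi(z)$. For the right one, take $x=x^*(y,z)$. Then $\bar\Phi(z)-\Psi(y;z)\le\Phi(x)-f(x,y)$, and Assumption 2 applies. ∎

Below, $\theta(t)$ equals $0$ for $t\le0$, equals $3t^2-2t^3$ on $[0,1]$, and equals $1$ for $t\ge1$. Thus $0\le\theta'\le3/2$, and $\theta'$ is $6$-Lipschitz. We write $\operatorname{prog}(v)$ for the largest index of a nonzero coordinate of $v$, with $\operatorname{prog}(0)=0$.

## B Proofs for the Lower Bound

### Two chains

Fix an integer $n\ge1$. In the NC-PL setting, let $\mu_n=1/(16n)$. For $v\in\mathbb R^{10n}$, with the convention $v_0=1$, define
$$h(v)=\frac1n\sum_{i=1}^{10n}\theta(\sqrt n\,v_{i-1})\,\theta\Big(\frac{\sqrt n\,v_i+2}4\Big),\qquad R(v)=\frac12\sum_{i}\min\{v_i,0\}^2 .$$
In the NC-SC setting, let $\mu_n=1/(16n^2)$. For $v\in\mathbb R^n$, define the concave function $h$ and the regularizer $R$ by
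$$h(v)=\frac1n\min_{p\ge0,\ \sum p_i=1}\ \sum_{i=1}^n\Big[p_i(\sqrt n\,v_i+i-1)+\frac{p_i^2}2\Big],\qquad R(v)=\frac{\mu_n}2\|v\|^2 .$$

**Lemma B.1.** *In both settings:*

*(a) $\|\nabla h\|\le C$, $\nabla h$ is $C$-Lipschitz, and $h(0)\ge0$.*

*(b) Some $v^\circ$ has $h(v^\circ)\ge5$ and $R(v^\circ)\le1$. In the NC-PL setting, $R(v^\circ)=0$.*

*(c) If $\operatorname{prog}(v)=j<n$, then $h(v)\le1$, $\operatorname{prog}(\nabla R(v))\le j$ and $\operatorname{prog}(\nabla h(v))\le j+1$. If also $h(v)<0$, then $\operatorname{prog}(\nabla h(v))\le j$.*

*Proof.* The claim about $\nabla R$ is immediate.

**NC-PL.** Each partial derivative of $h$ lies in $[0,2/\sqrt n]$, involves at most three adjacent coordinates, and is $C$-Lipschitz. Also $h\ge0$. This gives (a). If all $v_i\ge1/\sqrt n$, then $h(v)\ge10\,\theta(3/4)>5$ and $R(v)=0$, which gives (b). Since $\theta(0)=\theta'(0)=0$, only the first $j+1$ summands contribute to $h(v)$ and $\nabla h(v)$. This gives (c).

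**NC-SC.** We have $\nabla h=p/\sqrt n$, where the minimizer $p$ is the projection of $-(\sqrt n\,v_i+i-1)_i$ onto the simplex. This gives (a). For (b), take all $v_i^\circ=5\sqrt n$.

For (c), testing the $(j+1)$-st vertex gives $h(v)\le(j+\frac12)/n\le1$. Write $p_i=(\tau-\sqrt n\,v_i-i+1)_+$. From $p_{j+1}\le1$ we get $\tau\le j+1$, so $p_i=0$ for $i\ge j+2$. Finally, $nh(v)=\tau-\|p\|^2/2$. If $h(v)<0$, then $j\ge1$ and $\tau<1/2$, so $p_{j+1}=0$. ∎

### One cell

Define the smoothed maximum
$$M(\alpha_1,\alpha_2)=\max_{p\ge0,\ p_1+p_2\le1}\Big\{p_1\alpha_1+p_2\alpha_2-\tfrac12\|p\|^2\Big\}.$$
It is convex, $1$-smooth and nondecreasing in each argument, and
$$\max\{0,\alpha_2-\tfrac12\}\le M\le\max\{0,\alpha_1,\alpha_2\}.$$
Its gradient is the maximizer $p$, which is the projection of $(\alpha_1,\alpha_2)$ onto the triangle. Writing $[\cdot]_a^b$ for clipping to $[a,b]$,
$$p_1=\Big[\min\Big\{\alpha_1,\frac{1+\alpha_1-\alpha_2}2\Big\}\Big]_0^1,\qquad p_2=[\alpha_2]_0^{1-p_1}.\tag{1}$$
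The same formulas hold with the indices exchanged. In particular, $p_2=0$ whenever $\alpha_2\le\alpha_1-1$.

Let $\Gamma=1/(3\sqrt{\mu_n})\ge1$ and $a(u)=5\,\theta(u+1)\,\theta(2-u)$. For primal variables $u,w\in\mathbb R$ and dual variables $(v,s)$ with $s\in\mathbb R$, put
$$G(u,w;v,s)=-M\Big(a(u)-h(v),\ a(u)-2-\frac s\Gamma\Big)-R(v)-\frac{\mu_n}2s^2+ws .$$

**Lemma B.2.**

*(a) $\nabla G$ is $C$-Lipschitz and $|\partial_uG|\le8$. For $u\notin(-1,2)$, $G$ does not depend on $u$ and $\partial_uG=0$.*

*(b) $G(u,0;v,s)\le0$ and $G(u,w;0,0)\ge-a(u)$.*

*(c) If $u\in[0,1]$, every maximizer of $G(u,0;\cdot)$ has $s\ge\Gamma$.*

*(d) Let $w=s=0$ and $\operatorname{prog}(v)=j<n$. Then $\partial_wG=\partial_sG=0$ and $\operatorname{prog}(\nabla_vG)\le j+1$. If $u\notin(-1,2)$, then $\operatorname{prog}(\nabla_vG)\le j$.*

*(e) For all $u,w$, the function $G(u,w;\cdot)$ is $\mu_n$-strongly concave in the NC-SC setting. In the NC-PL setting, it attains its maximum and satisfies the PL condition with constant $1/(450n)$.*

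*Proof.* Let $\alpha_1,\alpha_2$ be the two arguments of $M$. The derivatives are
$$\partial_uG=-(p_1+p_2)a'(u),\quad\partial_wG=s,\quad\nabla_vG=p_1\nabla h-\nabla R,\quad\partial_sG=\frac{p_2}\Gamma-\mu_ns+w.$$
The factors $p_1,p_2,a',\nabla h$ are bounded and Lipschitz with universal constants, and $|a'|\le15/2$. This proves (a). Part (b) follows from the bounds on $M$ and from $h(0)\ge0$.

For (c), note that $a(u)=5$. At $(v^\circ,3\Gamma)$ we have $M=0$, so $G\ge-3/2$. If $s<\Gamma$, then $\alpha_2>2$, so $G<-3/2$.

For (d), $h(v)\le1$ gives $\alpha_2\le\alpha_1-1$, hence $p_2=0$. When $a(u)=0$, $p_1>0$ forces $h(v)<0$. Now apply Lemma B.1(c).

For (e) in the NC-SC setting, $M$ is convex and nondecreasing, and both of its arguments are convex in $(v,s)$. The two quadratic terms then give strong concavity.

It remains to prove (e) in the NC-PL setting. Fix $u,w$ and define the $\mu_n$-strongly concave function
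$$\psi(s)=-M(0,\alpha_2)-\tfrac{\mu_n}2s^2+ws.$$
Since $M$ is constant in $\alpha_1$ for $\alpha_1\le0$, we have $G\le\psi$, with equality at $v=v^\circ$. Hence the maximum is attained, and
$$\max G-G=[M(\alpha_1,\alpha_2)-M(0,\alpha_2)]+R(v)+[\max\psi-\psi(s)].$$
We bound the three terms in turn.

- The first term is the integral of $\partial_1M(\cdot,\alpha_2)$ from $0$ to $\alpha_1$. The minimum in (1) has slope at least $1/2$ in $\alpha_1$, so the integral is at most $p_1^2$ if $p_1<1$. If $p_1=1$, it is at most $\alpha_1\le5$. In either case it is at most $5p_1^2$.
- Both $p_1\nabla h$ and $-\nabla R$ have nonnegative coordinates. Hence $R(v)=\frac12\|\nabla R\|^2\le\frac12\|\nabla_vG\|^2$.
- By (1), $|\psi'(s)-\partial_sG|\le p_1/\Gamma$. So the third term is at most $\psi'(s)^2/(2\mu_n)\le16n(\partial_sG)^2+9p_1^2$.

Suppose $p_1>0$. Then $h(v)<5$, so there is a first index $i\ge1$ with $\sqrt n\,v_i<1$. If $\sqrt n\,v_i\ge-1$, then $\partial_ih\ge1/(4\sqrt n)$, because $\theta'\ge1$ on $[\frac14,\frac34]$. Otherwise $-\partial_iR\ge1/\sqrt n$. In both cases $p_1^2\le16n\|\nabla_vG\|^2$, and this is trivial if $p_1=0$.

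Adding the three bounds gives $\max G-G\le225n\|\nabla_{(v,s)}G\|^2$. ∎

### A travelling wave

Consider the formal objective
$$f_\infty=-\gamma u+\sum_{k\in\mathbb Z}G(u-k,w_k;v^k,s_k).$$
We use only its partial derivatives, each of which is a finite sum. Call $(w_k,v^k,s_k)$ *block* $k$, and call $(k-1,k+2)$ its *window*. A $q$-call method applies its linear rules to each coordinate separately. In the next lemma, $\xi_t\in\mathbb R^m$ denotes the $u$-components of the primal registers, and $\mathbf 1\in\mathbb R^q$ is the all-ones vector.

**Lemma B.3.** *Suppose the method is clock-free, $B\mathbf 1\notin\operatorname{range}(A-I)$, and $P\ge1$ is an integer with $3qP<n$. Then, for some $\gamma\in\mathbb R$, the method has a trajectory on $f_\infty$, indexed by $t\in\mathbb Z$, such that:*

- *$\xi_{t+P}=\xi_t+\pi$ and $u_{t+P,i}=u_{t,i}+1$;*
- *all $w$- and $s$-components vanish;*
- *each block is zero until the first call in its window.*

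*Proof.* We guess the force that the blocks exert on $u$, compute the resulting trajectory, and make the guess self-consistent.

**Primal trajectory.** Take $e=(e_{t,i})\in[-24,24]^{P\times q}$ and extend it $P$-periodically in $t$. We seek $\gamma$ and $\xi_0$ such that
$$\xi_{t+1}=A\xi_t+B(e_t-\gamma\mathbf 1),\qquad\xi_P=\xi_0+\pi .$$
With $S=I+A+\dots+A^{P-1}$, this is the linear system
$$S\big[(A-I)\xi_0-\gamma B\mathbf 1\big]=\pi-\sum_{t=0}^{P-1}A^{P-1-t}Be_t.\tag{2}$$
If $S\xi=0$, then $A^P\xi=\xi$, so $\xi$ is a multiple of $\pi$. As $S\pi=P\pi\ne0$, the matrix $S$ is invertible. Moreover, $A-I$ has rank $m-1$ and its range misses $B\mathbf 1$. So the left side of (2) is a surjective linear map of $(\xi_0,\gamma)$. A fixed right inverse gives a solution that is affine in $e$.

Extend this solution to all $t\in\mathbb Z$ by $\xi_{t+P}=\xi_t+\pi$. The recursion still holds, because $A\pi=\pi$. The query points $u_{t,i}=H_i\xi_t+\sum_{j<i}L_{ij}(e_{t,j}-\gamma)$ satisfy $u_{t+P,i}=u_{t,i}+1$. By compactness, $|u_{t,i}-t/P|\le K$ for an integer $K$ independent of $e$.

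**Dual trajectory.** Set the registers of block $k$ to zero up to time $(k-K-2)P$, which precedes every call in its window. From then on, run the dual recursion for $v^k$ with the gradients $\nabla_vG(u_{t,i}-k,0;v^k_{t,i},0)$.

The points $u_{t,i}$ form $qP$ arithmetic progressions of step $1$. Hence at most $3qP<n$ calls fall in any window. By Lemma B.2(d) and induction, only those calls can extend the support of $v^k$, each by one coordinate. So $\operatorname{prog}(v^k_{t,i})<n$ always, and the derivatives in $w_k$ and $s_k$ vanish at every call. It is therefore consistent to keep those components at zero.

**Fixed point.** Define the resulting force
$$e'_{t,i}=\sum_k\partial_uG(u_{t,i}-k,0;v^k_{t,i},0).$$
At most three terms are nonzero, so $|e'_{t,i}|\le24$. Block $k+1$ at time $t+P$ equals block $k$ at time $t$, so $e'$ is $P$-periodic.

For $0\le t<P$, only the blocks with $|k|\le K+3$ contribute. Each is computed from $e$ by a fixed finite sequence of continuous operations. Thus $e\mapsto e'$ is a continuous self-map of the cube, and it has a fixed point by Brouwer's theorem. At that point $e_{t,i}-\gamma=\partial_uf_\infty$ at every call, so the construction is a trajectory of the method. ∎

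### Proof of Theorem 1

**Degenerate case.** Suppose $B\mathbf 1=(A-I)\xi^\circ$ for some $\xi^\circ$. Then the registers $2\epsilon\xi^\circ$ stay fixed as long as every primal gradient equals $-2\epsilon$. Take scalar variables and
$$f(x,y)=-2\epsilon x+\tfrac l2\operatorname{dist}(x,I)^2-\tfrac\mu2y^2,$$
where $I=[-K\epsilon/l,K\epsilon/l]$ contains these registers and their query points. The primal gap is at most $K\epsilon^2/l$, and every candidate output has $|\Phi'|=2\epsilon$ forever. From now on, assume $B\mathbf 1\notin\operatorname{range}(A-I)$.

**Parameters.** Let $l_0$ be the universal smoothness constant obtained below. Choose $n=\lfloor\kappa/(450l_0)\rfloor$ for NC-PL and $n=\lfloor\sqrt{\kappa/(16l_0)}\rfloor$ for NC-SC. Let $P=\lfloor(n-1)/(3q)\rfloor$. Since $1\le q\le c\lambda$ with $c$ small, we have
$$P\ge1,\qquad qP\ge\frac{n-1}6\asymp\lambda,\qquad\Gamma\asymp\sqrt\kappa,\qquad\Gamma\ge24 .$$
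Apply Lemma B.3 to the method with $B,L,B',L'$ multiplied by $l/l_0$. This modification affects none of the lemma's hypotheses.

**A finite instance.** Given $T$, let $I=[-K,T/P+K]$, with $K$ independent of $T$, contain the $u$-components of all candidate outputs from iterations $0,\dots,T$. Define
$$f=-\gamma u+\tfrac12\operatorname{dist}(u,I)^2+\sum_kG(u-k,w_k;v^k,s_k),$$
where the sum runs over the finitely many blocks whose windows meet $I$. Here $x=(u,(w_k)_k)$ and $y=(v^k,s_k)_k$.

The deleted blocks exert no force on $I$, so the wave is a trajectory on $f$ for these iterations. The number of retained blocks that are nonzero at time $0$ is bounded independently of $T$. Hence the initial registers and $\nabla f(0,0)$ have norm at most $K$.

For fixed $u$, the blocks are separate and at most three of them enter $\partial_uf$. When $u$ varies between consecutive integers, at most three summands change. By Lemma B.2(a), $\nabla f$ is therefore $l_0$-Lipschitz for a universal $l_0$. The PL condition and strong concavity pass to separable sums with the same constant, so Lemma B.2(e) applies to $f$.

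**Gradient and gap.** Every candidate output has $u\in I$ and $w=0$. By Lemmas A.1 and B.2(c), $\partial\Phi/\partial w_{\lfloor u\rfloor}\ge\Gamma$ at such a point. Also $|\partial\Phi/\partial u|\ge|\gamma|-24$. Since $\Gamma\ge24$,
$$\|\nabla\Phi\|\ge\Lambda/2,\qquad\Lambda\triangleq\max\{\Gamma,|\gamma|\}.$$
By Lemma B.2(b), $\Phi(0)\le0$ and $\Phi\ge-\gamma u+\frac12\operatorname{dist}(u,I)^2-15$. Hence
$$\Phi(0)-\Phi^*\le|\gamma|T/P+K.$$

**Putting pieces together.** Replace $f$ by $\frac l{l_0}\varrho^2f(\cdot/\varrho)$ with $\varrho=4l_0\epsilon/(l\Lambda)$. The new function is in the required class with parameters $l,\mu$. On it, the original method follows the wave scaled by $\varrho$.

Every candidate output from iterations $0,\dots,T$ now has $\|\nabla\Phi\|\ge2\epsilon$. Since $\Lambda^2\ge|\gamma|\Gamma$, the primal gap is at most
$$\frac{16l_0\epsilon^2}{l}\Big(\frac T{P\Gamma}+K\Big).$$
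Take $T=\lceil P\Gamma l\Delta/(32l_0\epsilon^2)\rceil$. After enlarging $K$, the gap is at most $\Delta$ whenever $\epsilon^2\le l\Delta/K$. The number of calls is $qT\ge c\lambda\sqrt\kappa\,l\Delta\epsilon^{-2}$. ∎

## C Proofs for Smoothed AGDA with a Slow Center

By scaling, assume $l=1$. Write $J_t=\|\nabla\bar\Phi(z_t)\|^2$.

**Lemma C.1.** *For each algorithm there are nonnegative $20$-smooth functions $\mathcal E_t(z)$ and numbers $D_t\ge0$ such that, with $E_t=\mathcal E_t(z_t)$:*

*(i) $\mathcal E_{t+1}(z_t)\le E_t-D_t$ and $E_t\le C\lambda D_t$;*

*(ii) $\|\hat x_{t+1}-x^*(z_t)\|^2\le4E_t$;*

*(iii) $\|\nabla\Phi(\hat x_t)\|^2\le C(J_t+\kappa\lambda D_t)$;*

*(iv) $E_0\le3b_0$.*

*Proof.* Within one iteration we drop the index $t$ and the argument $z_t$, and mark updated variables with a prime.

**Algorithm 1.** As in Zhang et al. (2020) and Yang et al. (2022), take
$$\mathcal E_t(z)=\operatorname{res}(x_t,y_t;z)+\bar\Phi(z)-\Psi(y_t;z)=\hat f(x_t,y_t;z)-2\Psi(y_t;z)+\bar\Phi(z).$$
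By Lemma A.2, it is nonnegative and $20$-smooth. Each of $\operatorname{res}$ and $\bar\Phi-\Psi$ is initially at most $b_0$, which gives (iv).

Let $g_x=\|\nabla_x\hat f(x,y)\|$, $g_y=\|\nabla_y\Psi(y)\|$ and $D=(g_x^2+g_y^2)/150$. Lemma A.2(c,d) gives $E\le75\kappa D$.

The $x$-step decreases $\hat f$ by at least $g_x^2/6$, and
$$\|x'-x^*(y,z)\|\le\|x-x^*(y,z)\|\le g_x.$$
So $g=\nabla_yf(x',y)$ satisfies $\|g-\nabla_y\Psi(y)\|\le g_x$. The function $\hat f(x',\cdot)-2\Psi$ is $5$-smooth. With $\tau=1/144$, the $y$-step therefore changes it by at most
$$\tau\langle g-2\nabla_y\Psi(y),g\rangle+\tfrac52\tau^2\|g\|^2\le\tau(g_x^2-g_y^2)+5\tau^2(g_x^2+g_y^2).$$
Adding the two steps proves (i).

By Lemma A.2(c,d), both $\|x-x^*(z)\|^2$ and $\|x'-x^*(z)\|^2$ are at most $4E$. This gives (ii). Finally,
$$\nabla_xf(x,y)=\nabla_x\hat f(x,y)-2(x-x^*(z))+\nabla\bar\Phi(z),\qquad\|\nabla_yf(x,y)\|\le g_x+g_y .$$
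Lemma A.1 yields $\|\nabla\Phi(x)\|\le g_x+4\sqrt E+\sqrt J+\kappa(g_x+g_y)$, which implies (iii).

**Algorithm 2.** We use an estimate sequence in which $z$ is a free argument. Let $c_0=\max_w[f(\bar x_0,w)+\frac\mu4\|w-v_0\|^2]$, and define
$$Q_0(w;z)=c_0+\|\bar x_0-z\|^2-\tfrac\mu4\|w-v_0\|^2,$$
$$Q_{t+1}(w;z)=(1-\alpha)Q_t(w;z)+\alpha\big[\hat f(x_{t+1},\tilde y_t;z)+\langle g_t,w-\tilde y_t\rangle-\tfrac\mu4\|w-\tilde y_t\|^2\big].$$
By induction, $Q_t(w;z)=Q_t^*(z)-\frac\mu4\|w-v_t\|^2$, where $Q_t^*(z)-\|z\|^2$ is affine in $z$. Strong concavity of $\hat f$ in $y$ and its convexity in $x$ give $Q_t(w;z)\ge\hat f(\bar x_t,w;z)$, again by induction. Therefore
$$\mathcal E_t(z)\triangleq Q_t^*(z)-\Psi(y_t;z)+\operatorname{res}(x_t,y_t;z)\ \ge\ \hat\Phi(\bar x_t;z)-\bar\Phi(z)\ \ge\ 0,\tag{3}$$
and $\mathcal E_t$ is $16$-smooth.

If $y^*$ maximizes $f(\bar x_0,\cdot)$, then $c_0\le\Phi(\bar x_0)+\frac\mu2\|v_0-y^*\|^2\le\Phi(\bar x_0)+b_0$. This gives (iv).

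Completing the square in the recursion for $Q$ gives
$$Q'^*\le(1-\alpha)Q^*+\alpha\hat f(x',\tilde y)+\tfrac{\alpha^2}\mu\|g\|^2+\alpha(1-\alpha)\langle g,v-\tilde y\rangle .$$
Here $\alpha^2/\mu=1/32$ and $\alpha(v-\tilde y)=\tilde y-y$. Concavity gives $\langle g,\tilde y-y\rangle\le\hat f(x',\tilde y)-\hat f(x',y)$. Smoothness gives $\hat f(x',y')\ge\hat f(x',\tilde y)+\|g\|^2/16$. Hence
$$Q'^*-\hat f(x',y')\le(1-\alpha)[Q^*-\hat f(x',y)]-\tfrac1{32}\|g\|^2.\tag{4}$$
By Lemma A.2(c),
$$Q^*-\hat f(x',y)=E-\operatorname{res}(x,y)-\operatorname{res}(x',y)\le E-\tfrac14\|x-x'\|^2.\tag{5}$$
The map in step 2 is a $\frac12$-contraction with fixed point $x^*(\tilde y,z)$. So $\|x'-x^*(\tilde y,z)\|\le\frac1{15}\|x-x'\|$, and $\|\nabla_x\hat f(x',\tilde y)\|\le\frac15\|x-x'\|$. It follows that
$$2\operatorname{res}(x',y')\le\|\nabla_x\hat f(x',y')\|^2\le\tfrac2{25}\|x-x'\|^2+\tfrac1{32}\|g\|^2.\tag{6}$$
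Now $\mathcal E_{t+1}(z_t)=Q'^*-\hat f(x',y')+2\operatorname{res}(x',y')$, and $(1-\alpha)/4\ge2/25$. So (4)–(6) give $\mathcal E_{t+1}(z_t)\le(1-\alpha)E_t$. This is (i) with $D_t=\alpha E_t$.

Part (ii) follows from (i), (3) and the strong convexity of $\hat\Phi$. Since $\hat\Phi(\cdot;z)$ is $4\kappa$-smooth, (3) also gives $\|\nabla\hat\Phi(\bar x)\|^2\le8\kappa E$ and $\|\bar x-x^*(z)\|^2\le2E$. Part (iii) follows from
$$\nabla\Phi(\bar x)=\nabla\hat\Phi(\bar x)-2(\bar x-x^*(z))+\nabla\bar\Phi(z).\qquad∎$$

### Proof of Theorem 2

The center moves by
$$\delta_t=z_{t+1}-z_t=\beta\big[\hat x_{t+1}-x^*(z_t)-\tfrac12\nabla\bar\Phi(z_t)\big].$$
By Lemma C.1, $\|\delta_t\|^2\le C\beta^2(J_t+\lambda D_t)$. Note that $\beta\lambda\le c$, where $c$ can be chosen small.

**Tracking error.** A nonnegative $20$-smooth function satisfies $\|\nabla\mathcal E\|^2\le40\mathcal E$. Lemma C.1(i) and Young's inequality give
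$$E_{t+1}\le E_t-D_t+\sqrt{40E_t}\,\|\delta_t\|+10\|\delta_t\|^2\le E_t-\tfrac34D_t+C\lambda\|\delta_t\|^2 .$$
For $c$ small, this implies
$$E_{t+1}\le E_t-\tfrac12D_t+C\lambda\beta^2J_t.\tag{7}$$

**Proximal descent.** The $6$-smoothness of $\bar\Phi$ and Young's inequality give
$$\bar\Phi(z_{t+1})\le\bar\Phi(z_t)-\tfrac\beta4J_t+\beta\|\hat x_{t+1}-x^*(z_t)\|^2+3\|\delta_t\|^2\le\bar\Phi(z_t)-\tfrac\beta8J_t+C\beta\lambda D_t.\tag{8}$$

**Putting pieces together.** Summing (7) and (8) over any finite horizon,
$$\sum_tJ_t\le\frac{8\Delta}\beta+C\lambda\sum_tD_t\le\frac{8\Delta}\beta+C\lambda E_0+C\lambda^2\beta^2\sum_tJ_t .$$
For $c$ small, the last term is absorbed. Thus $\sum_{t\ge0}J_t\le CZ$, where $Z=\Delta/\beta+\lambda E_0$.

Since $D_t\ge E_t/(C\lambda)$, iterating (7) up to time $t_0$ gives $E_{t_0}\le E_0/\kappa+C\lambda\beta^2Z$. Summing (7) from $t_0$ then yields
$$\kappa\lambda\sum_{t\ge t_0}D_t\le2\lambda E_0+C\kappa\lambda^2\beta^2Z\le CZ .$$
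Lemma C.1(iii,iv) completes the proof. ∎

## D Proofs for Strongly Convex Primal Functions

### Proof of Theorem 3(a)

Rescale so that $l$ equals a large universal constant $l_1$, and take $\kappa_1=4l_1$. Put $\nu=l_1/\kappa_\Phi$. Suppose for contradiction that $r\ge C_0^q\nu$ for a sufficiently large universal $C_0$.

We first show that the method diverges on a weak linear vector field. We then build a member of $\mathcal F$ that presents this field to the method.

**An unstable mode.** If every call returns the primal gradient $\omega x$, the primal registers evolve by $A(\omega)=A+\omega B(I-\omega L)^{-1}H$. Since $L$ is strictly lower triangular,
$$\chi(\rho,\omega)\triangleq\det(\rho I-A(\omega))=\det\begin{pmatrix}\rho I-A&-\omega B\\-H&I-\omega L\end{pmatrix}$$
is a polynomial of degree at most $q$ in $\omega$. Translation invariance gives $\chi(1,0)=0$.

For $\omega\in[\nu,1]$, the function $\frac\omega2x^2-\frac12y^2$ lies in $\mathcal F$, so $A(\omega)$ has spectral radius at most $1-r$. Hence $\chi(\rho,\omega)\ne0$ for such $\omega$ and all complex $\rho$ with $|\rho-1|<r$.

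For $\rho$ in this disc, consider the polynomial
$$\zeta\mapsto(\zeta-1)^q\,\chi\Big(\rho,\frac{\nu\zeta-1}{\zeta-1}\Big).$$
Its coefficient of $\zeta^q$ is $\chi(\rho,\nu)\ne0$. Its roots $\zeta_1,\dots,\zeta_q$ avoid $(-\infty,0]$, because that ray corresponds to $\omega\in(\nu,1]$. By the residue theorem, $F(\rho)=\sum_k\sqrt{\zeta_k}$, with principal square roots, is holomorphic on the disc. Its real part is positive.

At $\rho=1$, one root equals $1/\nu$. Harnack's inequality therefore gives $\operatorname{Re}F(\rho)\ge1/(3\sqrt\nu)$ at $\rho=1+r/2$. So some root there has $|\zeta|\ge1/(9q^2\nu)\ge2$. The corresponding $\omega\in\mathbb C$ satisfies
$$\chi(1+r/2,\omega)=0,\qquad|\omega-\nu|=\frac{1-\nu}{|\zeta-1|}\le18q^2\nu .$$

Fix this $\omega$ and $\rho=1+r/2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\xi_0$ be an eigenvector of $A(\omega)$ for $\rho$. As long as the calls return $\omega x$, we have $\xi_t=\rho^t\xi_0$ and $x_{t,i}=\rho^tx_{0,i}$.

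**Interpolating the error.** Fix $T$, and let $\mathcal S$ be the set of nonzero points $x_{t,i}$ with $t<T$. For $p\in\mathcal S$, let $\mathcal B_p$ be the open ball around $p$ of radius $R_p=r|p|/8$.

Balls centered on the same sequence $(\rho^tx_{0,i})_t$ are disjoint. Each ball contains at most one term of each sequence. Hence each point of the plane lies in at most $q$ balls, and each ball receives at most $q$ calls. No ball contains $0$.

We construct functions $W_p$, supported within distance $R_p/4$ of $p$, such that
$$\sum_p\nabla W_p(x)=(\omega-\nu)x\quad(x\in\mathcal S),\qquad\operatorname{Lip}(\nabla W_p)\le\delta\triangleq C^q\nu/r.\tag{9}$$
Treat the $q$ sequences in turn. Let $W$ be the sum built for the first $i-1$ sequences, and let $\delta_{i-1}$ bound $\operatorname{Lip}(\nabla W)$. For a new point $p$ of sequence $i$, let $d$ be the minimum of $R_p/2$ and the distance from $p$ to the points of $\mathcal S$ in earlier sequences. Put $e=(\omega-\nu)p-\nabla W(p)$. There are two cases.

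- If an earlier point lies at distance $d$, then $|e|\le(|\omega-\nu|+\delta_{i-1})d$.
- Otherwise $d=R_p/2$, and $p$ lies outside all earlier supports. Then $|e|=16|\omega-\nu|d/r$.

Set $W_p(x)=\langle e,x-p\rangle\,\phi((x-p)/d)$, where $\phi$ is a fixed smooth bump that equals $1$ near $0$ and is supported in the ball of radius $1/2$. This corrects the gradient at $p$ without changing it at earlier points. The new supports are disjoint, so we may take $\delta_i=C(\delta_{i-1}+|\omega-\nu|/r)$. This proves (9).

**Hiding the error.** Divide the region $R_p/2<|x-p|<R_p$ into $q$ open annuli of equal width. One of them contains no point of $\mathcal S$. Let $\vartheta_p$ be a radial cutoff with values in $[0,1]$ that equals $1$ on the inner side of this annulus and $0$ on the outer side. We can arrange $\|\nabla\vartheta_p\|\le Cq/R_p$ and $\operatorname{Lip}(\nabla\vartheta_p)\le Cq^2/R_p^2$. Note that $\nabla\vartheta_p=0$ on $\mathcal S\cup\{0\}$.

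Let $n=q+1$. For $v\in\mathbb R^n$ and $\tau\in[0,1]$, with the convention $\sin v_0=1$, define
$$k(v)=\frac18\sum_{i=1}^n\sin v_{i-1}\sin v_i,\qquad\varphi(\tau)=\max_v\big[\tau k(v)-\tfrac12\|v\|^2\big].$$
We have $|k|\le n/8$, $\|\nabla k\|\le\sqrt n/4$ and $\|\nabla^2k\|\le1/2$. By Danskin's theorem, $|\varphi'|\le n$ and $\varphi'$ is $n$-Lipschitz.

The unique maximizer $v^\circ$ at $\tau=1$ satisfies
$$v_i^\circ=\tfrac18\cos v_i^\circ\,(\sin v_{i-1}^\circ+\sin v_{i+1}^\circ),\qquad v^\circ_{n+1}\triangleq0.$$
So $|v_i^\circ|\le1/4$. Taking absolute values of the coordinates cannot decrease the objective, so $v^\circ\ge0$ by uniqueness. The equation now gives $v_1^\circ\ge1/10$ and $v_i^\circ\ge v_{i-1}^\circ/10$ for $2\le i\le n$. Hence $v_n^\circ\ge10^{-n}$.

With $\varrho_p=R_p/q^3$ and one dual block $y^p\in\mathbb R^n$ for each $p$, define
$$f(x,y)=\frac\nu2|x|^2+\sum_{p\in\mathcal S}\Big\{\varrho_p^2\Big[\vartheta_p(x)\,k\Big(\frac{y^p}{\varrho_p}\Big)-\varphi(\vartheta_p(x))\Big]-\frac12\|y^p\|^2+W_p(x)\Big[1-\theta\Big(\frac{10^ny^p_n}{\varrho_p}\Big)\Big]\Big\}.$$

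This function has a locally Lipschitz gradient, so it suffices to bound its second derivatives almost everywhere. For the first term in braces, the $xx$, $xy$ and $yy$ derivatives have norms at most $Cq^{-3}$, $Cq^{-3/2}$ and $1/2$. For the last term, all three are at most $C\delta\,100^nq^6$, which is below $1/(4q)$ when $C_0$ is large. The $yy$ part is block diagonal, and each $x$ lies in at most $q$ balls. Hence $f$ is $l_1$-smooth for a universal $l_1$, and it is $\frac14$-strongly concave in $y$.

Each expression in braces has maximum $0$ over $y^p$. If $W_p(x)=0$, this is the definition of $\varphi$. Otherwise $\vartheta_p(x)=1$, and the last term and its $y$-gradient vanish at $\varrho_pv^\circ$. By strong concavity, that point remains the maximizer. Thus $\Phi(x)=\frac\nu2|x|^2$, and $f\in\mathcal F$ with solution $(0,0)$.

**Divergence.** Start from $\xi_0$ and $\eta_0=0$, and argue by induction on the calls. The support of block $p$ can grow only at calls in $\mathcal B_p$, and only by one coordinate per call. There are at most $q$ such calls, so $y_n^p=0$ throughout. Since $\nabla\vartheta_p$ vanishes at the query points, (9) gives
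$$\nabla_xf=\nu x+\sum_p\nabla W_p(x)=\omega x$$
at every call. Hence $\xi_T=(1+r/2)^T\xi_0$. As $T$ is arbitrary, the method does not have rate $r$. This contradiction shows that $r<C_0^q\,l_1/\kappa_\Phi$. ∎

### Proof of Theorem 3(b)

Let $l=1$ and $\nu=1/\kappa_\Phi$. By Lemma A.1, $\Phi$ is $2\kappa_1$-smooth. Put $\alpha=\sqrt{\nu/(2\kappa_1)}$. Nesterov's method has registers $\xi=(x,v)$ and the updates
$$\tilde x=\frac{x+\alpha v}{1+\alpha},\qquad x'=\tilde x-\frac{g}{2\kappa_1},\qquad v'=(1-\alpha)v+\alpha\tilde x-\frac\alpha\nu g .$$
When $g=\nabla\Phi(\tilde x)$, the potential $\mathcal L=\Phi(x)-\Phi^*+\frac\nu2\|v\|^2$ contracts by the factor $1-\alpha$ from any state (d'Aspremont et al., 2021, Chapter 4). Also $\frac\nu2\|\xi\|^2\le\mathcal L\le C\|\xi\|^2$.

Use instead $g=\nabla_xf(\tilde x,y')$, where $y'$ results from $q-1$ unit gradient ascent steps on $f(\tilde x,\cdot)$, started at the dual register $y$. Each step contracts the distance to $y^*(\tilde x)$ by $1-1/\kappa_1$, and $\|y^*(\tilde x)\|\le\kappa_1\|\xi\|$. So for any small constant $c_2$, some $q=O(\log\kappa_\Phi)$ ensures
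$$\|g-\nabla\Phi(\tilde x)\|\le c_2\nu^3(\|y\|+\|\xi\|),\qquad\|y'\|^2\le\tfrac14\|y\|^2+C\|\xi\|^2 .$$
The gradient error enters the registers with a factor at most $C/\nu$. It therefore changes the new value of $\mathcal L$ by at most $Cc_2\nu^2(\|y\|^2+\|\xi\|^2)$.

Choose a small constant $c_1$, and then $c_2$ small relative to $c_1$. Since $\nu^2\|\xi\|^2\le2\nu\mathcal L\le C\alpha\mathcal L$, the quantity $\mathcal L+c_1\nu^2\|y\|^2$ contracts by the factor $1-\alpha/2$. The method thus has rate $\alpha/4=c/\sqrt{\kappa_\Phi}$. ∎
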